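\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\Sigma_{\mathrm{pop}}}
\newcommand{\sr}{\sigma_{\mathrm{r}}}
\newcommand{\Tb}{T_{\mathrm{b}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Limits of Adaptive Encoding for Point Process Observations: the Time to Lose an Unstable State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of spiking sensors of finite size cannot cover its whole sensory space. We determine how long such a population can follow an unstable state under optimal encoding and decoding. The dynamics are linear, observable, and controllable from the noise. The sensors have Gaussian tuning curves of a fixed nondegenerate shape and total peak rate $h$, and their centers may be rearranged at any time. Every strategy eventually loses the state. As $h\to\infty$, the logarithm of the best expected tracking time has order $h^{1-1/(2q)}$, $h^{(2q-1)/(3q-1)}$, $\sqrt h\log h$ or $\sqrt h$, where the case and the value of $q$ are determined by the smoothness of the three roughest sensory coordinates. Adaptive Gaussian populations attain this order in every case. For a scalar state the order is $h^{2/3}$, and we find the exact leading constant, which is attained by an expanding parabolic population. A Gaussian population of fixed variance, centered on the mean of the assumed density filter, reaches at most order $\sqrt h$ in the scalar problem.
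\end{abstract}

\section{Introduction}

An agent that balances an unstable object through spiking sensors has to keep the object within their range. If the object slips out of range, the spikes stop. The agent may then look for it by spreading the sensors over a larger region, but this leaves fewer sensors at each location, while the region to be covered keeps growing.

This difficulty is absent from the classical theory of filtering from point process observations. Rhodes and Snyder \cite{RS} obtained an exact filter for Gaussian tuning curves whose centers cover the whole space uniformly, and a separation theorem holds in the same setting \cite{SRH}. Such a population fires at the same rate wherever the state is, and it has infinitely many sensors. Its optimal tuning width was studied in \cite{SMO}.

Harel, Meir and Opper \cite{HMO} removed the uniformity assumption. They used Assumed Density Filtering (ADF) to derive closed-form approximate filters for single sensors, Gaussian populations and mixtures, in a model that allows feedback control and time-dependent tuning. They then used the approximate posterior variance to optimize the distribution of tuning curve centers for a stable state. The filter was developed further in \cite{HMO18}, and energy constraints were studied for static states and uniform populations in \cite{HM}. These works do not bound what a finite population can achieve if the filter is made exact and the distribution of centers is arbitrary and adaptive. We find this limit for unstable linear dynamics.

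In control theory, limits on stabilization are usually expressed as thresholds on a data rate \cite{NE}, on the arrival probability of measurements \cite{Sin}, or on the information supplied by a sensor \cite{Li}. Our conclusion that the state is eventually lost parallels the failure of quantizers with a fixed range under unbounded noise \cite{NE}. The main question here is how long the loss can be postponed. The mean time to loss of lock is a classical criterion for a given tracking loop \cite{Vit}; we optimize it over all loops. We know of no earlier determination of this optimum for point process observations.

Technically, the upper bound on the tracking time treats a silent period as a search for a moving target \cite{Stone}, and uses the elementary half of the variational formula of \cite{BD}. In the scalar case the least favorable distribution of the state is flat, as is the extremal eigenfunction on the support of the potential in eigenvalue problems with an $L^1$ constraint \cite{Egn}. Our constructions use set-membership estimation \cite{Sch} and the zooming idea of \cite{BL}. Unlike zooming a quantizer, spreading a population lowers its firing rate, and this tradeoff sets the exponents.

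Within the model of Section \ref{sec:form}, we contribute: \emph{(i)} A bound on the tracking time that holds for every adaptive placement of the sensors, every decoder and every control. \emph{(ii)} Gaussian populations that match the logarithm of this bound up to a constant factor. \emph{(iii)} For a scalar state, the exact leading constant and an explicit population attaining it. \emph{(iv)} Two scalar examples concerning ADF, one with a suboptimal exponent, and one in which the computed variance stays bounded although the state is lost.

\section{Problem Formulation}\label{sec:form}

\subsection{Heuristic formulation}

Suppose that noise reaches the $i$th sensory coordinate after $q_i$ integrations. During a time $\tau$, a noise excursion of probability about $e^{-\en}$ can displace this coordinate by about $\sqrt\en\,\tau^{q_i-1/2}$. To guard against all such excursions, the population must cover a box whose sides, measured in tuning widths, are
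\begin{equation}
\rho_i=\max\bigl(1,\sqrt\en\,\tau^{q_i-1/2}\bigr).\label{eq:rho}
\end{equation}
It then fires about $h\tau/\prod_i\rho_i$ spikes. The state is missed if it leaves the box or if the sensors happen to stay silent. The two risks balance when
\begin{equation}
\en\prod_i\rho_i=h\tau.\label{eq:balance}
\end{equation}
To escape for good, the state must be missed on every time scale. This suggests summing the solution of (\ref{eq:balance}) over dyadic $\tau\le1$. We will prove that the sum gives the order of the logarithm of the optimal tracking time.

\subsection{Rigorous formulation}

We use the model of \cite{HMO} with linear dynamics,
\begin{equation}
dX_t=\bigl(AX_t+B(U_t)\bigr)dt+D\,dW_t,\qquad X_0=0,\label{eq:dyn}
\end{equation}
where $X_t\in\mathbb R^n$, $W$ is a standard Wiener process, and $U$ is a control with $B(U_t)$ locally integrable. Spikes form a marked point process with marks $\theta\in\mathbb R^m$ and intensity kernel
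\begin{equation}
h\exp\Bigl(-\tfrac12\|HX_t-\theta\|_R^2\Bigr)f_t(d\theta).\label{eq:kernel}
\end{equation}
Here $\|z\|_R^2=z^TRz$, the matrix $R$ is positive definite, and $H\in\mathbb R^{m\times n}$ has full row rank. The distribution of centers $f_t$ is a probability measure, so $h$ is the sum of the peak rates of the sensors. We write $\Lambda_t(X_t)\le h$ for the total mass of (\ref{eq:kernel}).

The spikes are generated by thinning a Poisson measure independent of $W$. Their history is denoted by $\mathcal N_t$, and the joint history of the spikes and $W$ by $\B_t$. Throughout, we assume that
\begin{equation}
(A,D)\text{ is controllable},\quad (A,H)\text{ is observable},\quad a>0,\label{eq:ass}
\end{equation}
where $a$ is the largest real part of an eigenvalue of $A$.

The subspaces $V_j=\{z\in\mathbb R^m:z^THA^lD=0\text{ for }0\le l<j\}$ decrease from $V_0=\mathbb R^m$ to $V_n=\{0\}$. Choose sensory coordinates using a basis adapted to this chain. This only replaces $R$ by another positive definite matrix. The \emph{degree} of the row $H_i$ is
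\[
q_i=\min\{q\ge1:H_iA^{q-1}D\ne0\}\le n.
\]
By the choice of basis, for each $q$ the vectors $H_iA^{q-1}D$ with $q_i=q$ are linearly independent. We order the rows so that $q_1\le\dots\le q_m$, and set $q_i=\infty$ for $i>m$.

The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $A,D,H,R$.

\subsection{Encoding and decoding}

A \emph{strategy} consists of an $\mathcal N$-predictable population $f_t$ and control $U_t$, and a right-continuous $\mathcal N$-adapted estimate $\hat X_t$. Fix a tolerance $r=r(h)$ with $\sqrt h\le r\le e^h$. The tracking time and its optimal mean are
\[
T=\inf\{t:|X_t-\hat X_t|\ge r\},\qquad \mathcal T(h)=\sup_{\text{strategies}}\E\,T.
\]
The results do not depend on the choice of $r$ in this range.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:ass}). For every $h\ge2$ and every strategy, the total number of spikes is almost surely finite, and $|X_t-\hat X_t|\to\infty$ in probability. For all large $h$,
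\[
\kappa\,\psi(h)\le\log\mathcal T(h)\le C\,\psi(h),
\]
where
\[
\psi(h)=\left\{\begin{array}{lll}
h^{1-1/(2q_1)}, & q_1\ge2, & \text{(a)}\\[2pt]
h^{(2q_2-1)/(3q_2-1)}, & q_1=1,\ q_2\ge2, & \text{(b)}\\[2pt]
\sqrt h\,\log h, & q_1=q_2=1,\ q_3\ge2, & \text{(c)}\\[2pt]
\sqrt h, & q_1=q_2=q_3=1. & \text{(d)}
\end{array}\right.
\]
The exponent in (b) is $2/3$ when $q_2=\infty$. The lower bound is attained by Gaussian populations with an adaptive center. Their covariance may depend on $h$, and is constant in time except in case (c).
\end{theorem}

\begin{theorem}\label{thm:scalar}
Let $n=m=1$, $A=a>0$, $D=d>0$, $H=1$ and $R=\sr^{-2}$. As $h\to\infty$,
\[
\log\mathcal T(h)\sim\frac{\Gamma(1/3)\,\Gamma(1/6)}{12\sqrt\pi}\left(\frac{18\pi h^2\sr^2}{a\,d^2}\right)^{1/3}.
\]
\end{theorem}

The response of (\ref{eq:dyn}) to the control is known to the decoder. Subtracting it from the state and the estimate, and shifting the centers accordingly, leaves the problem unchanged. We therefore omit the control term in the proofs.

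The bounds also describe stabilization. Taking $\hat X=0$ shows that the upper bounds apply to the time at which the controlled state first reaches $|X_t|=r$. Conversely, suppose that $B$ is linear and that $A-BF$ is stable for some matrix $F$. Our constructions run for the stated times while the estimation error and the increments of $W$ over intervals of length at most one are uniformly $o(\sqrt h)$. During that period the feedback $U=-F\hat X$ keeps $|X_t|=o(\sqrt h)$, so the lower bounds apply as well.

\subsection{Special cases}

\subsubsection{Fully observed state}
If $H=I$ and $D$ is invertible, all degrees equal one. Then $\psi$ is $h^{2/3}$ in one dimension, $\sqrt h\log h$ in two, and $\sqrt h$ in every higher dimension.

\subsubsection{Inverted pendulum}
Let $dX^1=X^2dt$ and $dX^2=X^1dt+dW$. Sensors tuned to position give $\psi=h^{3/4}$, and sensors tuned to velocity give $\psi=h^{2/3}$. Sensors tuned jointly to both have degrees $(1,2)$ and give only $\psi=h^{3/5}$. Thus joint selectivity is worse than selectivity to either variable alone.

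\section{Limits on the Tracking Time}

\subsection{The probability of permanent silence}

Fix a time $s$. Supply the strategy with the spikes observed up to $s$ and with no later spikes. This defines $\B_s$-measurable rate functions $\Lambda_t^\circ$ and estimates $\hat X_t^\circ$ for $t>s$, which agree with the actual ones until the next spike. Consequently
\begin{equation}
p_s\triangleq P(\text{no spike after }s\mid\B_s)=\E\Bigl[\exp\Bigl(-\int_s^\infty\Lambda^\circ_t(X_t)\,dt\Bigr)\Bigm|\B_s\Bigr].\label{eq:silence}
\end{equation}
We bound this probability by adding a drift $\varphi$ to the noise after time $s$. We call $\varphi$ a \emph{push}. It displaces $X_{s+t}$ by $\xi_t=\int_0^te^{A(t-u)}D\varphi_u\,du$.

\begin{lemma}\label{lem:push}
For any square integrable random push that is conditionally independent of the future noise given $\B_s$,
\[
-\log p_s\le\E\Bigl[\frac12\int_0^\infty|\varphi_t|^2dt+\int_0^\infty\Lambda^\circ_{s+t}(X_{s+t}+\xi_t)\,dt\Bigm|\B_s\Bigr].
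\]
\end{lemma}

\begin{proof}
Condition on $\B_s$. For a fixed push, apply the Cameron--Martin formula to (\ref{eq:silence}) and then Jensen's inequality. The stochastic integral in the exponent has mean zero, which gives the bound. Now average over the push.
\end{proof}

The spread produced in sensory coordinates is described by
\[
M(t_1,t_2)=\int_{t_1}^{t_2}He^{Au}DD^Te^{A^Tu}H^Tdu.
\]

\begin{lemma}\label{lem:gram}
For $0<\tau\le1$ and $\tau\le t\le2\tau$, we have $M(t-\tau,t)\succeq\kappa\diag(\tau^{2q_i-1})$. For $t\ge1$, we have $\operatorname{tr}M(t-1,t)\ge\kappa e^{2at}$.
\end{lemma}

\begin{proof}
Divide row and column $i$ of $M(t-\tau,t)$ by $\tau^{q_i-1/2}$. The result is the Gram matrix of the functions $u\mapsto\tau^{1-q_i}H_ie^{A\tau u}D$ on $[b,b+1]$, where $b=t/\tau-1$. For $\tau>0$ these functions are linearly independent by controllability. They extend continuously to $\tau=0$ as $u^{q_i-1}H_iA^{q_i-1}D/(q_i-1)!$, and these are independent by the choice of coordinates. Compactness of $\{(\tau,b)\}=[0,1]^2$ gives the first claim.

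Let $Q$ be a polynomial in $A$ with $He^{Au}QD=0$ on $[0,1]$. Observability gives $QD=0$. Since $Q$ commutes with $A$, controllability then gives $Q=0$. By equivalence of norms, $\int_0^1\|He^{Au}QD\|^2du\ge\kappa\|Q\|^2$ for all polynomials $Q$ in $A$. Take $Q=e^{A(t-1)}$, whose norm is at least $e^{a(t-1)}$.
\end{proof}

\begin{lemma}\label{lem:time}
Suppose that $p_s\ge e^{-S}$ almost surely for every $s$, where $S\le Ch$. Then the number of spikes is almost surely finite, $|X_t-\hat X_t|\to\infty$ in probability, and $\E\,T\le Che^S$.
\end{lemma}

\begin{proof}
The conditional probability of finitely many spikes given $\B_s$ is at least $e^{-S}$. By L\'evy's zero--one law, this event has probability one.

By Lemma \ref{lem:gram}, for $t\ge1$ the Gaussian law of $X_{s+t}$ given $\B_s$ has variance at least $\kappa e^{2at}$ in some direction. Hence, for every $x>0$,
\begin{equation}
P\bigl(|X_{s+t}-\hat X^\circ_{s+t}|<x\mid\B_s\bigr)\le Cxe^{-at}.\label{eq:small}
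\end{equation}
It follows that $\limsup_tP(|X_t-\hat X_t|<x)$ is at most the probability of a spike after $s$, which tends to zero as $s\to\infty$.

Finally, since $r\le e^h$, there is $L\le Ch$ for which the right side of (\ref{eq:small}) is at most $e^{-S}/2$ when $x=r$ and $t=L$. Then $P(|X_{s+L}-\hat X_{s+L}|\ge r\mid\B_s)\ge e^{-S}/2$. Applying this at $s=0,L,2L,\dots$ gives $\E\,T\le2Le^S$.
\end{proof}

\subsection{A push on every time scale}

For $0<\tau\le1$, let $\en(\tau)$ solve (\ref{eq:rho})--(\ref{eq:balance}). Put $\nu_k=\sum_{i\le k}(2q_i-1)$. Since the degrees are ordered, $\prod_i\rho_i=\max_{0\le k\le m}(\en^k\tau^{\nu_k})^{1/2}$, and so
\begin{equation}
\en(\tau)=\min_{0\le k\le m}\bigl(h^2\tau^{2-\nu_k}\bigr)^{1/(k+2)}.\label{eq:energy}
\end{equation}

Let $G_\tau=\int_0^\tau e^{Au}DD^Te^{A^Tu}du$, and let $Z$ be standard normal in $\mathbb R^n$. An \emph{elementary push} of size $\en$ on $[b,b+\tau]$ is
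\[
\varphi_u=\sqrt\en\,D^Te^{A^T(b+\tau-u)}G_\tau^{-1/2}Z\;1_{[b,b+\tau]}(u).
\]
It has $\E\int|\varphi|^2=n\en$. For $t\ge b+\tau$, the displacement $H\xi_t$ is Gaussian with covariance $\en M(t-b-\tau,t-b)$.

We add up independent elementary pushes: one of size $\en(2^{-j})$ on $[0,2^{-j}]$ for each $j\ge1$, and one of size $\en(1)e^{-ak/m}$ on $[k,k+1]$ for each $k\ge0$. The sum satisfies $\E\int|\varphi|^2\le C\sum_{j\ge0}\en(2^{-j})$.

If $Y$ is Gaussian with covariance $\Sigma$, then $\E\exp(-\frac12\|Y-\theta\|_R^2)\le\det(I+R\Sigma)^{-1/2}$ for every $\theta$. Therefore, wherever the centers are placed, the expected rate at time $s+t$ in Lemma \ref{lem:push} is at most
\begin{equation}
h\det\bigl(I+R\operatorname{Cov}(H\xi_t)\bigr)^{-1/2}.\label{eq:hazard}
\end{equation}

For $\tau=2^{-j}$, $j\ge1$, and $t\in[\tau,2\tau]$, keep only the contribution of the push on $[0,\tau]$ to the covariance. Lemma \ref{lem:gram} bounds (\ref{eq:hazard}) by $Ch/\prod_i\rho_i=C\en(\tau)/\tau$. The integral over this interval is at most $C\en(\tau)$.

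For $t\ge1$, the completed pushes on unit intervals give
\[
\operatorname{Cov}(H\xi_t)\succeq\en(1)e^{-at/m}M(t-\lfloor t\rfloor,t).
\]
By Lemma \ref{lem:gram}, all eigenvalues of $M(t-\lfloor t\rfloor,t)$ are at least $\kappa$, and the largest is at least $\kappa e^{2at}$. Since $\en(1)=h^{2/(m+2)}$, (\ref{eq:hazard}) is at most $Ch\,\en(1)^{-m/2}e^{-at/2}=C\en(1)e^{-at/2}$. Altogether,
\begin{equation}
-\log p_s\le C\sum_{j\ge0}\en(2^{-j}).\label{eq:sum}
\end{equation}

\subsection{Closed forms in the four cases}\label{sec:cases}

In cases (a), (d), and (b) with $q_2<\infty$, consider the following two terms of (\ref{eq:energy}):
\[
\begin{array}{c|c|c}
\text{case}&\text{values of }k&\text{crossing point }\tau_*\\\hline
\text{(a)}&0,\ 1&h^{-1/(2q_1)}\\
\text{(b)}&1,\ 2&h^{-1/(3q_2-1)}\\
\text{(d)}&0,\ 3&h^{-1/2}
\end{array}
\]
The first is a positive power of $\tau$, the second is a negative power, and both equal $\psi(h)$ at $\tau_*$. Thus the sum in (\ref{eq:sum}) is bounded by two geometric series and is $O(\psi(h))$. Substitution in (\ref{eq:rho})--(\ref{eq:balance}) also shows that $\en(\tau_*)=\psi(h)$.

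In case (b) with $m=1$, use $\en(\tau)\le(h^2\tau)^{1/3}$. In case (c), use $\en(\tau)\le\min(h\tau,\sqrt h)$. The sum is again $O(\psi(h))$. Lemma \ref{lem:time} now gives the first assertion and the upper bound of Theorem \ref{thm:main}.

\section{Encoding with Gaussian Populations}

\subsection{Spike statistics}

Let $f_t$ be Gaussian with predictable center $c_t$ and covariance $\Sp\succeq I$. Integration of (\ref{eq:kernel}) gives
\begin{equation}
\Lambda_t(x)=\frac{h}{\sqrt{\det(I+R\Sp)}}\exp\Bigl(-\tfrac12\|Hx-c_t\|^2_{(\Sp+R^{-1})^{-1}}\Bigr).\label{eq:rate}
\end{equation}
For a spike at time $t$ with mark $\theta$, define the \emph{corrected mark}
\[
\tilde\theta=c_t+(I+R^{-1}\Sp^{-1})(\theta-c_t).
\]
Condition on the past and on the occurrence of the spike. Completing the square in (\ref{eq:kernel}) shows that the \emph{mark error} $\tilde\theta-HX_t$ is centered Gaussian with covariance $R^{-1}+R^{-1}\Sp^{-1}R^{-1}\preceq CI$.

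We use three standard estimates. The first two hold conditionally on the past at any stopping time.

\begin{itemize}
\item[(S1)] The probability that $K$ further spikes occur and their average mark error exceeds $x$ in norm is at most $Ce^{-\kappa Kx^2}$. This is the Chernoff bound for a martingale with conditionally Gaussian increments.

\item[(S2)] The probability that an interval has integrated rate at least $\mu$ but at most $\mu/2$ spikes is at most $e^{-\mu/8}$. Indeed, if $N_t$ counts the spikes, then $\exp(-N_t+(1-e^{-1})\int^t\Lambda)$ is a martingale.

\item[(S3)] Call a path \emph{$(\en,\tau)$-regular} if its oscillation is at most $\sqrt{\en\tau}$ on intervals of length at most $\tau$, and at most $\sqrt\en$ on intervals of length at most one. For $\tau\le1$, the reflection principle shows that $W$ fails to be regular on $[0,t]$ with probability at most $C(1+t)\tau^{-1}e^{-\kappa\en}$.
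\end{itemize}

\subsection{The decoder}

The decoder has parameters $\en\ge1$, $\tau\le1$ and $K$. It divides time into \emph{windows} of length $\tau$. The measurement of a window is the average of its first $K$ corrected marks. A window is \emph{good} if it has at least $K$ spikes and the average error of these $K$ marks has norm at most one.

Fix a countable family of paths starting at zero that is dense among such continuous paths on every bounded interval. At the start $t_0$ of a window, the decoder selects the first path $\hat w$ in the family with two properties:
\begin{itemize}
\item It is $(4\en,\tau)$-regular on $[0,t_0]$.
\item Let $d\hat x=A\hat x\,dt+D\,d\hat w$, $\hat x_0=0$. In each past window, the average of $H\hat x$ over the first $K$ spike times is within distance two of the measurement.
\end{itemize}
It holds $\hat w$ constant after $t_0$ and sets $\hat X=\hat x$ during the current window. If a measurement is missing or no path qualifies, it uses $\hat w=0$.

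Let the \emph{breakdown time} $\Tb$ be the first time at which $W$ ceases to be $(\en,\tau)$-regular or a window that is not good ends. Before $\Tb$, every path close enough to $W$ qualifies, so the selection succeeds.

\begin{lemma}\label{lem:decoder}
There are constants $\tau_0$ and $C$, independent of $\en,\tau,K$ and the population, such that for $\tau\le\tau_0$ and $t<\Tb$,
\[
|X_t-\hat X_t|\le C\sqrt\en,\qquad|H_i(X_t-\hat X_t)|\le C\rho_i\quad(1\le i\le m),
\]
with $\rho_i$ as in (\ref{eq:rho}).
\end{lemma}

\begin{proof}
Let $t_0$ be the start of the window containing $t$, and let $\hat x$ be the trajectory selected at $t_0$. Put $\delta=X-\hat x$, extended by zero to negative times. Then $d\delta=A\delta\,du+D\,dw$, where $w=W-\hat w$ is $(9\en,\tau)$-regular up to time $t$. In every past window, an average of values of $H_i\delta$ has modulus at most three. By continuity, for each $i$, each past window contains a time at which $|H_i\delta|\le3$. Call these times \emph{anchors} for $i$. Windows at negative times contain anchors trivially.

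Integration by parts gives
\begin{equation}
\delta_u=e^{A(u-t_0)}\delta_{t_0}+O(\sqrt\en),\qquad t_0-1\le u\le t.\label{eq:free}
\end{equation}
On $[t_0-1,t_0]$, the function $H_ie^{A(u-t_0)}\delta_{t_0}$ is therefore $O(\sqrt\en)$ at the anchors. It has Lipschitz constant $C|\delta_{t_0}|$, and every point of the interval is within $2\tau$ of an anchor in the interval. By observability,
\[
\kappa|\delta_{t_0}|\le\sup_{t_0-1\le u\le t_0}|He^{A(u-t_0)}\delta_{t_0}|\le C\sqrt\en+C\tau|\delta_{t_0}|.
\]
For small $\tau_0$, this and (\ref{eq:free}) give $|\delta|\le C\sqrt\en$ on $[t_0-1,t]$.

We may assume $2n\tau_0\le1$. The function $H_i\delta$ has $q_i-1$ continuous derivatives, the last being $H_iA^{q_i-1}\delta$. On $[t_0-2n\tau,t]$, the oscillation of this derivative is at most $C\sqrt\en\,\tau+C\sqrt{\en\tau}\le C\sqrt{\en\tau}$. On that interval, $H_i\delta$ thus differs by at most $C\sqrt\en\,\tau^{q_i-1/2}$ from a polynomial of degree at most $q_i-1$. Choose $q_i$ anchors from alternate windows in the interval. They are at least $\tau$ apart, and the polynomial is $O(\rho_i)$ at each. By Lagrange interpolation it is $O(\rho_i)$ on the whole interval.
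\end{proof}

It remains to choose populations that supply $K$ spikes per window.

\subsection{Constant covariance: cases (a), (b) and (d)}

Take $\tau=\tau_*$ from Section \ref{sec:cases}, or $\tau=\tau_0$ in case (b) with $m=1$. Set $\en=\en(\tau)$, which is of order $\psi(h)$. Use the population
\[
c_t=H\hat X_{t^-},\qquad\Sp=\diag(\rho_1^2,\dots,\rho_m^2).
\]
By Lemma \ref{lem:decoder} and (\ref{eq:rate}), before $\Tb$ the rate is at least $\kappa_1h/\prod_i\rho_i=\kappa_1\en/\tau$, for a constant $\kappa_1$ independent of $K$. Let $K=\lfloor\kappa_1\en/2\rfloor$. Estimates (S1)--(S3) and a union bound over windows give, for large $h$,
\begin{equation}
P(\Tb\le t)\le C(1+t)\sqrt h\,e^{-\kappa\en}.\label{eq:breakdown}
\end{equation}
Since $\en=o(h)$ and $r\ge\sqrt h$, Lemma \ref{lem:decoder} also gives $T\ge\Tb$. Taking $t=e^{\kappa\en/2}$ in (\ref{eq:breakdown}) proves the lower bound in these cases.

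\subsection{Adaptive covariance: case (c)}

In case (c), about $\log h$ scales contribute equally to (\ref{eq:sum}), and we let the population move between them. Run the decoder with
\[
\en=\sqrt h\log h,\qquad\tau=h^{-1/5},\qquad K=\lceil\en\rceil.
\]
For large $h$ we have $\en\tau^3\le1$, so $\rho_i=1$ for $i\ge3$. In these coordinates the population is centered at $H_i\hat X_{t^-}$.

Let $\bar H$ consist of the first two rows of $H$, and let $\bar c_t$ be the center in these two coordinates. It is updated in \emph{stages}, which run without regard to window boundaries. Stage $k$ has an integer \emph{level} $j_k\ge0$, lasts $4^{j_k}/\sqrt h$, and uses
\[
\Sp=\diag(4^{j_k},4^{j_k},1,\dots,1).
\]
Initially $j_0=0$ and $\bar c_0=0$. Within a stage, $d\bar c_t=\bar HA\hat X_t\,dt$. Write $z_t=\bar HX_t-\bar c_t$. If a stage ends by $\Tb$ and $|z_t|\le2^{j_k}$ throughout it, then by (\ref{eq:rate}) its integrated rate is at least $\kappa_2\sqrt h$, for a constant $\kappa_2$.

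A stage \emph{succeeds} if it has at least $K'=\lfloor\kappa_2\sqrt h/2\rfloor$ spikes. At the end of a successful stage, we add to $\bar c$ the average of $(\tilde\theta_1,\tilde\theta_2)-\bar c_t$ over its first $K'$ spikes, and set $j_{k+1}=(j_k-1)^+$. After a failure, we leave $\bar c$ unchanged and set $j_{k+1}=j_k+1$.

Let $J=\lfloor\frac18\log_2h\rfloor$. As long as the level stays below $J$, stages last at most $h^{-1/4}$, and any $J$ consecutive stages include a success. A window then contains at least $K'h^{1/20}/(2J)\ge K$ spikes for large $h$. So a shortage of spikes can cause breakdown only if level $J$ is reached by time $\Tb$. We now bound the probability of this event.

Let $n_k$ be the average error of the $K'$ marks used in stage $k$, with $n_k=0$ on failure. Let $o_k$ be the oscillation of $W$ during the stage, and put
\[
\zeta_k=2^{-j_k}\|\bar HD\|\,o_k+|n_k|+h^{-1/10}.
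\]
Let $\chi_k$ be the indicator that the stage fails although its integrated rate is at least $\kappa_2\sqrt h$. Set $\eta_k=8\zeta_k+2\chi_k$. By (S1), (S2) and the reflection principle, conditionally on the past at the start of the stage,
\[
P(\eta_k>x)\le Ce^{-\kappa\sqrt h\,x^2},\qquad x\ge1/4,
\]
for large $h$. Put $\gamma=\kappa\sqrt h/8$, with this value of $\kappa$. Integrating the tail gives the conditional bound
\begin{equation}
\E\,e^{\gamma\eta_k}\le e^{\gamma/4}+C\le e^{\gamma/2}.\label{eq:mgf}
\end{equation}

Consider a stage with $j_k<J$ that ends by $\Tb$. The drift of $z$ is $\bar HA(X-\hat X)$. By Lemma \ref{lem:decoder}, it moves $z$ by at most $C\sqrt\en\,4^{j_k}/\sqrt h\le2^{j_k}h^{-1/10}$. Hence the oscillation of $z$ during the stage, plus $|n_k|$, is at most $2^{j_k}\zeta_k$. Let $u_k$ be the value of $2^{-j_k}|z|$ at the start of the stage, and define $Y_k=j_k+4u_k$. We claim that
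\begin{equation}
Y_{k+1}\le(Y_k-1)^++\eta_k.\label{eq:queue}
\end{equation}
After a success, the new $z$ is its final value minus an average of its values in the stage, minus the mark error. So $u_{k+1}\le2\zeta_k$, and (\ref{eq:queue}) follows. After a failure, $u_{k+1}\le(u_k+\zeta_k)/2$. Moreover $u_k+\zeta_k+\chi_k\ge1$, because a failure with $u_k+\zeta_k\le1$ forces $\chi_k=1$. Therefore
\[
Y_{k+1}\le j_k+1+2u_k+2\zeta_k\le j_k-1+4u_k+4\zeta_k+2\chi_k,
\]
which again gives (\ref{eq:queue}).

Define $\tilde Y_0=0$ and $\tilde Y_{k+1}=(\tilde Y_k-1)^++\eta_k$ for all $k$. By (\ref{eq:mgf}),
\[
\E\,e^{\gamma\tilde Y_{k+1}}\le e^{\gamma/2}+e^{-\gamma/2}\,\E\,e^{\gamma\tilde Y_k}.
\]
For large $h$, induction gives $\E\,e^{\gamma\tilde Y_k}\le2e^{\gamma/2}$, and so
\[
P(\tilde Y_k\ge J)\le2e^{-\gamma(J-1/2)}\le e^{-\kappa\en}.
\]
If the first stage $k$ of level $J$ starts by $\Tb$, then (\ref{eq:queue}) holds for all earlier stages, so $\tilde Y_k\ge Y_k\ge J$. At most $1+t\sqrt h$ stages start by time $t$. A union bound over them, with (S1) and (S3) for the other causes of breakdown, gives (\ref{eq:breakdown}). As before $T\ge\Tb$, and the proof of Theorem \ref{thm:main} is complete.

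\section{The Scalar Case}

Measure time in units of $1/a$ and the state in units of $d/\sqrt a$, so that $dX=X\,dt+dW$. The area under the tuning curve of height $h$ becomes
\[
v=\frac{\sqrt{2\pi}\,h\sr}{d\sqrt a}.
\]
From here on $h$ and $\sr$ denote the rescaled values, so that $v=\sqrt{2\pi}\,h\sr$. Define
\[
\varrho_t=(3v)^{1/3}\sinh^{2/3}(3t/2),\qquad\beta_t=\dot\varrho_t/\varrho_t-1=\coth(3t/2)-1.
\]
The function $\beta$ is positive and independent of $v$. Differentiation gives
\begin{equation}
\dot\beta+2\beta+\beta^2=-\frac{3v}{2\varrho^3}.\label{eq:riccati}
\end{equation}
Since $\int_0^\infty\sinh^{-2/3}x\,dx=\Gamma(1/3)\Gamma(1/6)/(2\sqrt\pi)$, Theorem \ref{thm:scalar} states that
\[
\log\mathcal T\sim S\triangleq\int_0^\infty\frac{3v}{4\varrho_t}\,dt=\frac{\Gamma(1/3)\Gamma(1/6)}{12\sqrt\pi}\,(3v)^{2/3}.
\]

\subsection{The least favorable push}

Let $Z$ be uniform on $[-1,1]$, and take $\varphi_t=\beta_t\varrho_tZ$ in Lemma \ref{lem:push}. Then $\xi_t=\varrho_tZ$ has density at most $1/(2\varrho_t)$. Every rate function has integral $v$, so the expected rate is at most $v/(2\varrho_t)$.

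By (\ref{eq:riccati}), the derivative of $\beta\varrho^2$ is $\beta^2\varrho^2-3v/(2\varrho)$. Since $\beta\varrho^2$ vanishes at zero and at infinity,
\[
\frac12\,\E\int_0^\infty\varphi_t^2\,dt=\frac16\int_0^\infty\beta_t^2\varrho_t^2\,dt=\int_0^\infty\frac{v}{4\varrho_t}\,dt.
\]
Thus $-\log p_s\le S$, and Lemma \ref{lem:time} gives $\log\mathcal T\le S+O(\log h)$.

\subsection{An asymptotically optimal population}

Fix $\epsilon,L>0$; constants in this subsection may depend on them. Put
\[
\en=v^{3/4},\qquad\tau=v^{-1/6},\qquad K=\lceil v^{1/6}\rceil,\qquad b=\sqrt{\en\tau}=v^{7/24}.
\]
The strategy runs in \emph{episodes}, each made of consecutive windows of length $\tau$. Initially $\hat X_0=0$. Within an episode $d\hat X=\hat X\,dt$, so the error $z=X-\hat X$ obeys $dz=z\,dt+dW$. At time $u$ after the start of an episode, the centers have the parabolic density
\begin{equation}
\frac{3}{4\varrho}\Bigl(1-\frac{(\theta-\hat X)^2}{\varrho^2}\Bigr)^+,\qquad\varrho=\varrho_{\epsilon+u}.\label{eq:parabola}
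\end{equation}
The episode ends with its first window containing at least $K$ spikes. We then add to $\hat X$ a median of $\theta-\hat X_t$ over the first $K$ spikes of that window, and start a new episode.

Call a spike \emph{stray} if $|\theta-X_t|>b$. Breakdown now means one of three events: $W$ ceases to be $(\en,\tau)$-regular, a window has at least $K/2$ stray spikes, or an episode does not end within $\lceil L/\tau\rceil$ windows.

Before breakdown, every episode starts with $|z|\le3b$, provided $v$ is large. Indeed, if an episode starts in this way, regularity gives $|z|\le C\sqrt\en$ throughout it. The oscillation of $z$ in a window is then at most $b+C\sqrt\en\,\tau\le2b$. Fewer than half of the $K$ spikes are stray, so their median lies within $b$ of the range of $z$ in the window. The next episode therefore starts with $|z|\le3b$ as well. In particular, $|z|\le C\sqrt\en<r$ until breakdown.

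The rate of stray spikes is at most $he^{-b^2/(2\sr^2)}$. A given window therefore contains $K/2$ or more of them with probability at most
\[
\bigl(h\tau e^{-b^2/(2\sr^2)}\bigr)^{K/2}\le e^{-\kappa v^{3/4}}.
\]
By (S3), loss of regularity has the same bound per unit time. Both are negligible on the scale $v^{2/3}$.

To bound the probability of a long episode, let (\ref{eq:parabola}) run for time $L$ without restarting, from an error $|z_0|\le3b$. Dropping the positive part in (\ref{eq:parabola}) and convolving with the tuning curve gives
\[
\Lambda\ge\frac{3v}{4\varrho}\Bigl(1-\frac{z^2+\sr^2}{\varrho^2}\Bigr).
\]
Let $g(u,z)=\exp(\beta_{\epsilon+u}z^2/2)\ge1$. By (\ref{eq:riccati}), the terms in $z^2$ cancel in the following bound:
\[
\frac1g\Bigl(\partial_u+z\partial_z+\tfrac12\partial_z^2-\Lambda\Bigr)g\le\frac\beta2-\frac{3v}{4\varrho}\Bigl(1-\frac{\sr^2}{\varrho^2}\Bigr).
\]
Write $S_{\epsilon,L}=\int_\epsilon^{\epsilon+L}3v/(4\varrho_t)\,dt$. It\^o's formula and the inequality for nonnegative local supermartingales give
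\begin{align*}
\log\E\,e^{-\int_0^L\Lambda}&\le\tfrac12\beta_\epsilon z_0^2+\tfrac12\int_\epsilon^{\epsilon+L}\beta_t\,dt-\Bigl(1-\frac{\sr^2}{\varrho_\epsilon^2}\Bigr)S_{\epsilon,L}\\
&=-S_{\epsilon,L}+o(v^{2/3}),
\end{align*}
where we used $b^2=v^{7/12}$ and $\varrho_\epsilon\to\infty$.

A long episode has at most $n_0=K\lceil L/\tau\rceil=O(v^{1/3})$ spikes by time $L$. Given the state path, the spike count $N$ of the unrestarted schedule is Poisson. Using $\Lambda\le h$,
\[
P(N\le n_0)\le v^{n_0}\,\E\,v^{-N}\le v^{n_0}e^{hL/v}\,\E\,e^{-\int_0^L\Lambda}\le e^{-S_{\epsilon,L}+o(v^{2/3})}.
\]
At most $1+t/\tau$ episodes start by time $t$. Hence $P(T\le t)\le(1+t)e^{-S_{\epsilon,L}+o(v^{2/3})}$, and $\log\E\,T\ge S_{\epsilon,L}-o(v^{2/3})$. The ratio $S_{\epsilon,L}/S$ is independent of $v$ and tends to one as $\epsilon\to0$ and $L\to\infty$. This proves Theorem \ref{thm:scalar}.

\subsection{Comparison to the assumed density filter}

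We recall the scalar filter of \cite[Sections 3.3--3.4]{HMO} in the present units. For a Gaussian population with center $c$ and variance $\sigma_{\mathrm{pop}}^2\ge0$, its mean and variance evolve between spikes by
\begin{align}
\dot\mu_t&=\mu_t+\sigma_t^2Z_t(\mu_t-c)\hat\lambda_t,\label{eq:adfmean}\\
\tfrac{d}{dt}\sigma_t^2&=2\sigma_t^2+1+\sigma_t^4Z_t\bigl(1-Z_t(\mu_t-c)^2\bigr)\hat\lambda_t,\label{eq:adfvar}
\end{align}
where $Z_t=(\sigma_t^2+\sr^2+\sigma_{\mathrm{pop}}^2)^{-1}$ and $\hat\lambda_t=h\sr\sqrt{Z_t}\,e^{-Z_t(\mu_t-c)^2/2}$. For a mixture, the terms containing $\hat\lambda_t$ are averaged over the components. A spike never increases $\sigma_t^2$.

A natural use of this filter is to keep a given population centered on the estimate. This gives a smaller exponent than the optimal $2/3$.

\begin{proposition}
Let the population be Gaussian with center $\mu_{t^-}$ and a variance $\sigma_{\mathrm{pop}}^2$ independent of $t$ and $h$. Then $\log\E\,T=O(\sqrt h)$.
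\end{proposition}

\begin{proof}
Constants here may depend on $\sigma_{\mathrm{pop}}$. By (\ref{eq:adfmean}), during silence $z=X-\mu$ obeys $dz=z\,dt+dW$. The rate is at most $he^{-z^2/(2\omega^2)}$, where $\omega^2=\sr^2+\sigma_{\mathrm{pop}}^2$. In Lemma \ref{lem:push}, push in the direction of $z_s$ (either direction if $z_s=0$), with $|\varphi_t|=\sqrt h/(1+\sqrt h\,t)$ for $t\le1$ and $\varphi_t=0$ afterwards. Then $\int\varphi^2\le\sqrt h$.

Put $\ell_t=\log(1+\sqrt h\min(t,1))$. The displaced error at time $s+t$ is Gaussian, with variance $(e^{2t}-1)/2$ and mean at least $e^{(t-1)^+}\ell_t$ in modulus. The expected rate is therefore at most $Che^{-t}e^{-\kappa\ell_t^2}$, whose integral is $O(\sqrt h)$. Lemma \ref{lem:time} completes the proof.
\end{proof}

The ADF variance, which is the encoding criterion in \cite{HMO}, can miss the loss of the state entirely.

\begin{proposition}
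Place half of the population at each of the points $\mu_{t^-}\pm\sqrt{2(1+\sr^2)}$, and let $\sigma_0^2\le1$. For all large $h$, we have $\sigma_t^2\le1$ at all times on every sample path, whereas $|X_t-\mu_t|\to\infty$ in probability.
\end{proposition}

\begin{proof}
When $\sigma_t^2=1$, both components have $Z_t(\mu_t-c)^2=2$. The right side of (\ref{eq:adfvar}) then equals $3-h\sr(1+\sr^2)^{-3/2}/e$, which is negative for large $h$. Since spikes do not increase the variance, it never exceeds one. The second assertion is part of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusions}

Under (\ref{eq:ass}), a finite population of Gaussian sensors with a fixed tuning shape cannot follow the state indefinitely, however its centers are adapted and its spikes decoded. The best expected tracking time is a stretched exponential in the population size. Gaussian populations already achieve the optimal order of its logarithm, so richer distributions of centers and exact filtering can improve on our constructions by at most a constant factor in the logarithm.

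We have identified the leading constant only for a scalar state. The constructions move the centers without delay, and their decoders are not ADF. Whether ADF with a suitably scaled population attains the optimal order remains open. Adaptation of the tuning widths themselves lies outside our model.

\end{document}
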